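# Stein's Phenomenon for the Mean Squared Error Matrix on Periodic Validation Regions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Linear Matrix Inequality (LMI) criterion asks a biased estimator to improve the whole mean squared error matrix of an unbiased one. Stein's phenomenon is usually held to disappear under this requirement. It is shown that the phenomenon can reappear when the parameter is known to lie in a closed periodic region. The unbiased estimator is Gaussian with known covariance, and nonlinear competitors are allowed. The region determines a convex set of matrices, namely the means of the periodic equilibrium stresses that it can carry. Suppose that the dimension is two or three, or that it is higher and these matrices are nonsingular. Then strict matrix domination is possible on some uniform neighborhood of the region if and only if the unrestricted problem has a Stein effect simultaneously for all the weighted mean squared errors that these matrices define. The criterion does not depend on the covariance. Strict matrix domination is possible on the three-dimensional diamond net and impossible on the planar honeycomb. There is also a region made of finitely many disjoint pieces, each of which allows strict domination, on which the unbiased estimator is admissible.**

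***Index Terms*—Admissibility, biased estimation, constrained estimators, homogenization, linear matrix inequalities, mean squared error matrix, Stein's phenomenon.**

## I. Introduction

A biased estimator can outperform an unbiased one when the parameter is known to belong to a validation-region. Among the strategies compared by Gama, Casaglia and Cernuschi-Frías [1], the most demanding is the LMI criterion of Benavoli, Chisci and Farina [2]. It requires a smaller mean squared error (MSE) matrix, so that every linear function of the parameter is improved at once. In [1] it is solved for affine estimators on ellipsoids. Behind it lies a more basic question: which a-priori knowledge makes matrix domination possible at all, if any estimator may be used?

For the trace of the MSE matrix, no a-priori knowledge is needed in dimension three or more [3], [4]. This effect is lost for the whole matrix, because each linear function of the unbiased Gaussian estimator is admissible [5]; see [6] for a recent discussion. Known matrix improvements exploit a boundary, such as that of a bounded region [1], [2] or of a few linear inequalities [7]–[9]. The Stein effect under the matrix loss of [10] concerns a different risk, which sums over the rows of a mean matrix.

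This paper considers knowledge about the parameter only modulo a lattice, as when wrapped phases are constrained and the numbers of whole cycles are free. The validation-region is then periodic. Its convex hull is the whole space, and no affine estimator improves on the unbiased one.

The results, all for a Gaussian unbiased estimator with known covariance, are as follows. First, a linear condition on the equilibrium stresses of the region is shown to yield strict matrix domination, with a gain of at least the James–Stein order (Section IV). Second, if the condition fails and the mean stresses are nonsingular, the unbiased estimator is admissible on every uniform neighborhood of the region (Section V). Third, together with a direct argument for mean stresses of rank at most two (Section III), this gives a necessary and sufficient condition for strict domination on some uniform neighborhood. It covers all periodic regions in dimensions two and three, and those with nonsingular mean stresses in higher dimensions (Section VI). Finally, examples exhibit the critical dimension three and show that admissibility cannot be decided one piece of the region at a time (Section VII).

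The condition reduces the matrix problem to simultaneous improvement under a class of weighted MSEs, a problem studied by Brown [11] and Shinozaki [12]. The link between admissibility and quadratic growth goes back to [3] and [13]. The duality between stresses and expanding motions comes from rigidity theory [14], and divergence-free positive tensors are studied in [15]. Correctors are a standard device of homogenization [16], and homogeneous solutions play a comparable deciding role for elliptic equations in [17]. The new part is the reduction itself, and especially its converse direction, which uses the analyticity of the bias.

For symmetric matrices, $A\ge B$ means that $A-B$ is positive semidefinite (s.p.s.), and $A>B$ that it is positive definite. The Jacobian of a vector field $v$ is $Dv$, and $\operatorname{sym}A=(A+A^T)/2$. A *test field* is a smooth vector field with compact support. The ball with center $x$ and radius $r$ is $B(x,r)$, and $\varphi$ is the standard Gaussian density. The positive constants $c,C$ may change from line to line.

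## II. Matrix Domination on Periodic Regions

Let the unbiased estimator be $X\sim\mathcal N(\theta,\Sigma_U)$, where $\theta\in\mathbb R^M$, $M\ge2$, and $\Sigma_U>0$ is known. An estimator is a measurable function $h_B(X)$, with MSE matrix

$$\Sigma_B(\theta)=\mathbb E_\theta[(h_B-\theta)(h_B-\theta)^T].$$

It *dominates* on a set if $\Sigma_B(\theta)\le\Sigma_U$ throughout the set. It *dominates strictly* if, in addition, $\Sigma_B(\theta)<\Sigma_U$ at some point of the set. This is the criterion ([1], (41)). The unbiased estimator is *admissible* on a set if every estimator that dominates there equals $X$ almost everywhere.

A *periodic region* is a nonempty closed set $\mathcal V$ with $\mathcal V+\Gamma=\mathcal V$ for a lattice $\Gamma$ of rank $M$. Let $K$ be a half-open fundamental parallelepiped of $\Gamma$ with a vertex at the origin. Let $\mathcal V_\varepsilon$ be the set of points at distance at most $\varepsilon$ from $\mathcal V$.

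*LMI-Problem:* Given a periodic region $\mathcal V$, decide whether some estimator dominates strictly on $\mathcal V_\varepsilon$ for some margin $\varepsilon>0$.

### A. Stresses and Stein Fields

A *stress* on $\mathcal V$ is a nonzero, locally finite measure $\mu$, supported in $\mathcal V$ and with s.p.s. matrix values, such that

$$\int\operatorname{tr}[Dv\,d\mu]=0\quad\text{for every test field }v.\tag{1}$$

That is, $\operatorname{div}\mu=0$. An example is a network of taut strings whose forces balance at every node. A stress will be written $d\mu=W\,d\nu$, with $\nu$ a positive measure and $\operatorname{tr}W=1$.

The *mean* of a $\Gamma$-periodic stress is $T=\mu(K)/|K|$. Define

$$\mathcal C=\mathcal C(\mathcal V)=\{T:\ T\text{ is the mean of a periodic stress on }\mathcal V,\ \operatorname{tr}T=1\}.$$

This set is convex and possibly empty. It is compact, by weak compactness of measures on the torus $\mathbb R^M/\Gamma$.

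A *Stein field* for $\mathcal C$ is a smooth map $k:\mathbb R^M\setminus\{0\}\to\mathbb R^M$, with $k(ty)=k(y)/t$ for $t>0$, such that

$$\operatorname{tr}[T\,Dk(y)]>0\quad\text{for all }T\in\mathcal C,\ y\ne0.\tag{2}$$

The James–Stein field $y/|y|^2$ is a Stein field for $\{I/M\}$ exactly when $M\ge3$.

*Theorem 1:* ***Solution for the LMI Problem.*** Let $\mathcal V\subseteq\mathbb R^M$, $M\ge2$, be a periodic region.

**(A)** If $\mathcal C$ has a Stein field, there are $\varepsilon,c>0$ and an estimator such that

$$\Sigma_B(\theta)\le\Big(1-\frac{c}{1+|\theta|^2}\Big)\Sigma_U\quad\text{for all }\theta\in\mathcal V_\varepsilon.$$

**(B)** If $\mathcal C$ has no Stein field and all its elements are nonsingular, then $X$ is admissible on $\mathcal V_\varepsilon$ for every $\varepsilon>0$.

**(C)** If some $T\in\mathcal C$ has rank at most two, then $\mathcal C$ has no Stein field. Moreover, every estimator that dominates on $\mathcal V$ satisfies $a^Th_B=a^TX$ almost everywhere for some $a\ne0$. Hence no estimator dominates strictly on a set containing $\mathcal V$.

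### B. The Gain Matrix

An invertible linear map $H$ sends a stress with mean $T$ to a stress whose mean is proportional to $HTH^T$. It sends a Stein field $k$ to $H^{-T}k(H^{-1}\,\cdot)$, and it preserves matrix domination. Therefore $\Sigma_U=I$ is assumed in all proofs.

Write

$$h_B(x)=x-g(x),\qquad \bar g(\theta)=\mathbb E_\theta[g(X)],\qquad S=\operatorname{sym}D\bar g.$$

If the MSE is finite at one point $\theta$, then $\bar g$ is an entire function, given by

$$\bar g(\theta+z)=\mathbb E_\theta\big[g(X)\,e^{z^T(X-\theta)-z^Tz/2}\big],\quad z\in\mathbb C^M.$$

The Cauchy–Schwarz inequality yields

$$|\bar g(\theta+z)|\le(\mathbb E_\theta|g|^2)^{1/2}e^{|z|^2/2}.\tag{3}$$

Since $D\bar g(\theta)=\mathbb E_\theta[g(X)(X-\theta)^T]$, the gain matrix is

$$I-\Sigma_B(\theta)=2S(\theta)-\mathbb E_\theta[gg^T].\tag{4}$$

If $h_B$ dominates on $\mathcal V$, then $\mathbb E_\theta|g|^2\le4M$ on $\mathcal V$. Every real point is within a bounded distance of $\mathcal V$. So by (3), $\bar g$ and each of its derivatives are bounded on every tube $\{|\operatorname{Im}z|\le R\}$, with bounds that do not depend on the estimator.

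When $\mathcal C\neq\emptyset$, the gain cannot be uniformly positive on $\mathcal V$. Indeed, apply (1) to $\eta\bar g$, with $\eta$ a cutoff at scale $R$. This gives $\int\eta\operatorname{tr}[S\,d\mu]=O(R^{M-1})$, whereas $\int\eta\,d\nu$ has order $R^M$. As in Stein's setting, part (A) then improves on an estimator that is already minimax.

## III. Stresses of Quadratic Growth

A *quadratic stress* is a nonzero measure $\nu$ on pairs $(y,W)$, with $y\in\mathbb R^M$ and $W$ s.p.s. of trace one, such that

$$\int\operatorname{tr}[W\,Dv(y)]\,d\nu=0\quad\text{for every test field }v,\tag{5}$$

and $\nu\{|y|\le r\}\le Cr^2$ for $r\ge1$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. The cutoffs $\eta_R(y)=\zeta(\log|y|/\log R)$ equal one on $B(0,R)$. Summing over dyadic shells gives

$$\int|\nabla\eta_R|^2d\nu\le C/\log R\longrightarrow0.\tag{6}$$

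*Lemma 1:* Let $\nu$ be a quadratic stress, and let $h_B$ have finite MSE at some point. Suppose that $2\operatorname{tr}[WS(y)]\ge\mathbb E_y[g^TWg]$ for $\nu$-almost every $(y,W)$. Then, for $\nu$-almost every $(y,W)$, the function $Wg$ vanishes almost everywhere.

*Proof:* The quantity $J_R=\int\eta_R^2\,\mathbb E_y[g^TWg]\,d\nu$ is finite, since $S$ is continuous. By (5) with $v=\eta_R^2\bar g$, and by the Cauchy–Schwarz inequality,

$$J_R\le2\int\eta_R^2\operatorname{tr}[WS]\,d\nu=-4\int\eta_R\nabla\eta_R^TW\bar g\,d\nu\le4J_R^{1/2}\Big(\int|\nabla\eta_R|^2d\nu\Big)^{1/2}.$$

Hence $J_R\to0$ by (6), so $\mathbb E_y[g^TWg]=0$ for $\nu$-almost every $(y,W)$. □

*Lemma 2:* If $\mathcal C$ has no Stein field, there is a quadratic stress with $W\in\mathcal C$ under which $|y|$ has distribution $r\,dr$.

*Proof:* The set $\mathcal C$ is nonempty, since otherwise (2) is vacuous. Let $k$ range over the smooth fields homogeneous of degree $-1$. The functions $(\omega,T)\mapsto\operatorname{tr}[T\,Dk(\omega)]$ form a linear space of continuous functions on $\mathbb S^{M-1}\times\mathcal C$. This space misses the open cone of strictly positive functions. By the Hahn–Banach theorem, some probability measure $m$ annihilates it.

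Let $\nu$ be the image of $r\,dr\otimes m$ under $(r,\omega,T)\mapsto(r\omega,T)$. For a test field $v$, the field $k(y)=\int_0^\infty v(ry)\,dr$ is smooth away from the origin and homogeneous of degree $-1$. Its Jacobian is $\int_0^\infty r\,Dv(ry)\,dr$. Thus the integral in (5) equals $\int\operatorname{tr}[T\,Dk]\,dm=0$. □

*Proof of Theorem 1(C):* Let $\Pi$ be a plane through the origin that contains the range of $T$. If $k$ is homogeneous of degree $-1$, then $Tk$ restricts to a vector field on $\Pi\setminus\{0\}$ with divergence $\operatorname{tr}[T\,Dk]$. Its flux through a centered circle does not depend on the radius. So its divergence cannot be everywhere positive, and no Stein field exists.

Let $W\,d\nu$ be a periodic stress with mean $T$. Since $W\ge0$, the range of $W$ lies in $\Pi$ almost everywhere. Multiply the stress by a smooth, nonnegative, compactly supported function of the coordinates orthogonal to $\Pi$, chosen so that the product is nonzero. (If $M=2$, leave the stress unchanged.) The product still satisfies (1), and it has quadratic growth.

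By (4), Lemma 1 applies to any estimator that dominates on $\mathcal V$. Hence $Wg=0$ almost everywhere for some $W\ne0$, and any nonzero $a$ in the range of $W$ has the stated property. □

## IV. Construction of the Dominating Estimator

The estimator combines a slowly varying shrinkage of James–Stein type with a periodic correction. The correction turns an average improvement into an improvement in every direction at every point of the region.

### A. Periodic Correctors

*Lemma 3:* Let $E$ be symmetric, with $\operatorname{tr}[TE]>0$ for all $T\in\mathcal C$. There is a vector field $\chi$, whose components are $\Gamma$-periodic trigonometric polynomials, such that $E+\operatorname{sym}D\chi(\theta)>0$ for all $\theta\in\mathcal V$.

*Proof:* Suppose not. The functions $(\theta,u)\mapsto u^T(E+D\chi(\theta))u$ then form an affine space of continuous functions on $(\mathcal V/\Gamma)\times\mathbb S^{M-1}$ that misses the strictly positive functions. Separation gives a probability measure $m$ such that

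$$\int u^TEu\,dm\le0,\qquad\int u^TD\chi(\theta)u\,dm=0\quad\text{for all }\chi.$$

By density, the equality holds for all smooth periodic fields, including the periodization of any test field. Integrating $uu^T$ against $m$ over the sphere therefore defines a periodic stress on $\mathcal V$. Its mean satisfies $\operatorname{tr}[TE]\le0$, which is a contradiction. □

### B. The Estimator

*Proof of Theorem 1(A):* Put $\varrho(y)=1/(1+|y|^2)$. First, there is a smooth field $k_1$ on $\mathbb R^M$ with

$$|k_1|^2+|Dk_1|+|D^2k_1|\le C\varrho,\qquad\operatorname{tr}[T\,Dk_1]\ge c\varrho\quad\text{for all }T\in\mathcal C.\tag{7}$$

If $\mathcal C$ is empty, take $k_1=0$. Otherwise, part (C) forces $M\ge3$. The Jacobian of the Stein field $k$ is homogeneous of degree $-2$, so it is locally integrable and is the distributional derivative of $k$. By compactness, $\operatorname{tr}[T\,Dk(y)]\ge c|y|^{-2}$ on $\mathcal C$. The convolution of $k$ with a smooth, compactly supported probability density then satisfies (7).

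The matrix $E(y)=\operatorname{sym}Dk_1(y)/\varrho(y)$ has bounded gradient. It takes values in a compact set $\mathcal E$ of matrices that satisfy the hypothesis of Lemma 3.

A corrector for one element of $\mathcal E$ also works for nearby elements, and on a neighborhood of $\mathcal V$. A finite cover and a partition of unity thus give correctors $\chi_1,\dots,\chi_n$, smooth functions $p_1,\dots,p_n$, and $\varepsilon>0$ such that

$$E+\sum_ip_i(E)\operatorname{sym}D\chi_i(\theta)\ge cI\quad\text{for all }E\in\mathcal E,\ \theta\in\mathcal V_\varepsilon.\tag{8}$$

Obtain $\tilde\chi_i$ from $\chi_i$ by multiplying the Fourier coefficient at each frequency $\xi$ by $e^{|\xi|^2/2}$. Then $\mathbb E_\theta[\tilde\chi_i(X)]=\chi_i(\theta)$. Set $a_i(y)=\varrho(y)\,p_i(E(y))$, so that $|a_i|+|\nabla a_i|\le C\varrho$. For $L\ge1$ and $t>0$, define

$$g(x)=t\Big[L\,k_1(x/L)+\sum_ia_i(x/L)\,\tilde\chi_i(x)\Big].\tag{9}$$

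Differentiation gives

$$Dg(x)=t\Big[Dk_1(x/L)+\sum_ia_i(x/L)\,D\tilde\chi_i(x)+O\big(\varrho(x/L)/L\big)\Big].$$

Take expectations, and replace $X/L$ by $\theta/L$ in $Dk_1$ and in the $a_i$. Since $\varrho(y+z)\le2(1+|z|^2)\varrho(y)$, the replacement changes the bracket by $O(\varrho(\theta/L)/L)$. Hence, uniformly in $\theta$,

$$S(\theta)=t\varrho(\theta/L)\Big[E(\theta/L)+\sum_ip_i(E(\theta/L))\operatorname{sym}D\chi_i(\theta)+O(1/L)\Big].$$

In the same way, $\mathbb E_\theta|g|^2\le Ct^2L^2\varrho(\theta/L)$.

Choose $L$ so large that, by (8), the last bracket is at least $cI/2$ on $\mathcal V_\varepsilon$. Then choose $t$ small. By (4), the gain on $\mathcal V_\varepsilon$ is at least a positive multiple of $\varrho(\theta/L)I\ge\varrho(\theta)I$. □

## V. Admissibility of the Unbiased Estimator

In this section, every $T\in\mathcal C$ is nonsingular, so that $T\ge cI$ uniformly. The estimator $h_B$ dominates on $\mathcal V_\varepsilon$, and it may be assumed that $\varepsilon\le1$. By (4),

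$$2S(\theta)\ge\mathbb E_\theta[gg^T]\ge0\quad\text{on }\mathcal V_\varepsilon.\tag{10}$$

Different stresses may be supported on different parts of the region. The task is to extract from $\bar g$ a single large-scale field that nearly satisfies (2) for all of them. The constants below depend only on $\mathcal V$, $\varepsilon$ and an exponent $\delta\in(0,1)$.

### A. Propagation of Smallness

The following form of the classical three-ball inequality is needed.

*Lemma 4:* Let $f$ be entire on $\mathbb C^M$, with $|f(z)|\le b(R')$ whenever $|z|\le R'$, for a given function $b$. For $R\ge1$,

$$\sup_{z\in\mathbb C^M,\ |z|\le R}|f(z)|\le C\Big(\int_{B(0,\varepsilon)}|f(x)|\,dx\Big)^{1-\delta},$$

where the integral is over the real ball and $C$ also depends on $R$ and $b$.

*Proof:* There is $A_0=A_0(M,\varepsilon,R)\ge1$ such that every polynomial $p$ of degree at most $n$ satisfies

$$\sup_{|z|\le R}|p|\le A_0^{n+1}\int_{B(0,\varepsilon)}|p|.$$

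This follows by expanding $p$ in products of Legendre polynomials on a cube inside the real ball.

Choose $\lambda\le1/2$ with $A_0\le\lambda^{-\delta}$. By Cauchy's estimates on the ball of radius $R/\lambda$, the Taylor polynomial of degree $n$ approximates $f$ within $C\lambda^{n+1}$ on $|z|\le R$. Writing $s$ for the integral of $|f|$,

$$\sup_{|z|\le R}|f|\le C\lambda^{-\delta(n+1)}(s+\lambda^{n+1}).$$

For $0<s<1$, choose $n$ with $\lambda^{n+1}\le s<\lambda^n$. For $s=0$, let $n\to\infty$. For $s\ge1$, the bound $b(R)$ suffices. □

Fix $T\in\mathcal C$ and a periodic stress $d\mu=W\,d\nu$ on $\mathcal V$ with mean $T$. Define the nonnegative local energy

$$e(x)=\int_{x+K}\int_{B(\theta,\varepsilon)}\operatorname{tr}[W(\theta)S(x')]\,dx'\,d\nu(\theta).$$

*Lemma 5:* For all $x\in\mathbb R^M$,

$$|S(x)|+|\nabla S(x)|\le C\,e(x)^{1-\delta}.$$

*Proof:* Choose $\theta_1\in\mathcal V\cap(x+K)$, and let $x'\in B(\theta_1,\varepsilon)$. For $\nu$-almost every $\theta\in x+K$, the function $\operatorname{tr}[W(\theta)S(\cdot)]$ is nonnegative on $B(\theta,\varepsilon)$ by (10). It is entire, with the uniform bounds of Section II-B. Lemma 4, centered at $\theta$, gives

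$$\operatorname{tr}[W(\theta)S(x')]\le C\Big(\int_{B(\theta,\varepsilon)}\operatorname{tr}[W(\theta)S]\Big)^{1-\delta}.$$

Integrate over $\theta\in x+K$, a set with $\nu(x+K)=|K|$ and $\mu(x+K)=|K|T$. Jensen's inequality yields $\operatorname{tr}[TS(x')]\le Ce(x)^{1-\delta}$. Since $S(x')\ge0$ and $T\ge cI$, it follows that $|S|\le Ce(x)^{1-\delta}$ on $B(\theta_1,\varepsilon)$.

Now apply Lemma 4 to each entry of $S$, centered at $\theta_1$, and use Cauchy's estimate for the gradient at $x$. This proves the claim with exponent $(1-\delta)^2$, and $\delta$ is arbitrary. □

### B. The Large-Scale Field

Let $\psi$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$. For $\ell\ge1$, define

$$L(y)=(\ell^2+|y|^2)^{1/4},\qquad w_y(x)=L(y)^{-M}\psi\Big(\frac{x-y}{L(y)}\Big),$$

$$\kappa(y)=\int w_y\,\bar g\,dx,\qquad q(y)=\int w_y\,|g|^2\,dx.$$

The field $\kappa$ is smooth. The weights and the scale satisfy

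$$w_y(x+z)\le e^{|z|}w_y(x),\qquad|\nabla w_y|+|\Delta w_y|\le Cw_y/L,\qquad|\nabla L|\le1/L.\tag{11}$$

*Lemma 6:* For all $y\in\mathbb R^M$, $T\in\mathcal C$ and $\ell\ge1$,

$$|\kappa(y)|^2\le Cq(y),\qquad\operatorname{tr}[T\,D\kappa(y)]\ge c\,q(y)-CL(y)^{-1/\delta}.\tag{12}$$

*Proof:* Fix $y$ and $T$, and abbreviate $w=w_y$ and $L=L(y)$. By (11), $w*\varphi\le Cw$. Since $\kappa(y)=\int(w*\varphi)\,g\,dx$, the first inequality follows from Jensen's inequality.

Take $\mu$ as in Section V-A, and let $P(x)=\mu(B(x,\varepsilon))/|B(0,\varepsilon)|$. This field is s.p.s., periodic, uniformly bounded and divergence-free. It has mean $T$ and vanishes outside $\mathcal V_\varepsilon$. Put

$$A=\int w\operatorname{tr}[PS]\,dx.$$

*Step 1: Two consequences of domination.* By (10),

$$2A\ge\int g(x)^T\Big(\int w(\theta)\varphi(x-\theta)P(\theta)\,d\theta\Big)g(x)\,dx.$$

Restricting the inner integral to $\theta\in x+K$ shows that it is at least $c\,w(x)T$. Therefore

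$$A\ge c\,q(y).\tag{13}$$

Also, $\int w\,e\,dx\le CA$ by (11) and Fubini's theorem. Lemma 5 and Hölder's inequality then give

$$\int(1+|z|)\,\psi(z)\,\big(|S|+|\nabla S|\big)(y+Lz)\,dz\le CA^{1-\delta}.\tag{14}$$

*Step 2: Replacing $P$ by its mean.* Let $\Phi$ be the periodic, mean-zero solution of $\Delta\Phi=P-T$, taken entrywise. It is symmetric and divergence-free. It is uniformly bounded, because the Green function of the torus is integrable. Since $S=\operatorname{sym}D\bar g$,

$$\Delta S=\operatorname{sym}D(\Delta\bar g),\qquad\Delta\bar g=2\operatorname{div}S-\nabla\operatorname{tr}S.\tag{15}$$

Integration by parts gives

$$\int w\operatorname{tr}[(P-T)S]\,dx=\int\operatorname{tr}[\Phi\,\Delta(wS)]\,dx.$$

On expanding $\Delta(wS)$, the only term with no derivative on $w$ is

$$\int w\operatorname{tr}[\Phi\,\Delta S]\,dx=-\int\nabla w^T\,\Phi\,\Delta\bar g\,dx,$$

where (15) and $\operatorname{div}\Phi=0$ were used. By (15), $|\Delta\bar g|\le C|\nabla S|$. So every term is bounded by $C\int(|\nabla w|+|\Delta w|)(|S|+|\nabla S|)\,dx$. By (11) and (14),

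$$\Big|A-\int w\operatorname{tr}[TS]\,dx\Big|\le CL^{-1}A^{1-\delta}.\tag{16}$$

*Step 3: The varying scale.* Differentiating $\kappa(y)=\int\psi(z)\,\bar g(y+L(y)z)\,dz$ gives

$$\operatorname{tr}[T\,D\kappa(y)]=\int w\operatorname{tr}[TS]\,dx+\nabla L^T\,T\,v,\qquad v=\int\psi(z)\,D\bar g(y+Lz)\,z\,dz.$$

Since $\psi$ is radial, $z\psi=-\nabla\Psi$ for an exponentially decaying function $\Psi$. Two integrations by parts, with (15) used between them, yield

$$v=L\int\Psi(z)\,\Delta\bar g(y+Lz)\,dz=\int\psi(z)\,\big(2S-(\operatorname{tr}S)I\big)(y+Lz)\,z\,dz.$$

Thus $|v|\le CA^{1-\delta}$ by (14). Combining this with (11) and (16), and applying Young's inequality,

$$\operatorname{tr}[T\,D\kappa(y)]\ge A-CL^{-1}A^{1-\delta}\ge A/2-CL^{-1/\delta}.$$

The second inequality in (12) now follows from (13). □

### C. Completion of the Proof

*Proof of Theorem 1(B):* Let $\nu$ now denote the quadratic stress of Lemma 2, and take $\delta=1/(M+6)$. Apply (5) to $\eta_R^2\kappa$ and use (12):

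$$c\int\eta_R^2\,q\,d\nu\le C\int\eta_R|\nabla\eta_R|\,q^{1/2}\,d\nu+C\int L^{-1/\delta}d\nu.$$

The left side is finite, by (13) and the boundedness of $S$. Young's inequality bounds the first term on the right by half the left side plus $C\int|\nabla\eta_R|^2d\nu$. Letting $R\to\infty$ and using (6),

$$\int q\,d\nu\le C\int_0^\infty(\ell^2+r^2)^{-(M+6)/4}\,r\,dr=C\ell^{-1-M/2}.$$

On the other hand, $\nu\{|y|\le1\}=1/2$. For $|y|\le1$ and $|x|\le\sqrt\ell$, one has $w_y(x)\ge c\,\ell^{-M/2}$. Consequently,

$$\int_{|x|\le\sqrt\ell}|g(x)|^2dx\le C/\ell.$$

The constant does not depend on $\ell$. Letting $\ell\to\infty$ shows that $g=0$ almost everywhere. □

## VI. Relationship With the Weighted Mean Squared Error

Theorem 1 can be restated as a reduction of the matrix criterion on a periodic region to scalar criteria on the whole space. For $T\in\mathcal C$, define the weight $W_T=\Sigma_U^{-1}T\Sigma_U^{-1}$.

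*Theorem 2:* ***Reduction to Weighted MSEs.*** Let $\mathcal V\subseteq\mathbb R^M$ be a periodic region. Assume that $M\in\{2,3\}$, or that $M\ge4$ and every element of $\mathcal C$ is nonsingular. The following statements are equivalent.

1. Some estimator dominates strictly on $\mathcal V_\varepsilon$ for some $\varepsilon>0$.
2. Some estimator with everywhere finite MSE satisfies $\operatorname{tr}[W_T\Sigma_B(\theta)]<\operatorname{tr}[W_T\Sigma_U]$ for all $\theta\in\mathbb R^M$ and all $T\in\mathcal C$.
3. The set $\mathcal C$ has a Stein field.

In particular, whether they hold does not depend on $\Sigma_U$.

*Proof:* Under the assumption, either all elements of $\mathcal C$ are nonsingular or one of them has rank at most two. So Theorem 1 shows that 1) and 3) are equivalent.

In the coordinates where $\Sigma_U=I$, the weights are the elements of $\mathcal C$ up to positive factors. If 3) holds, take $g=tk_1$ with $k_1$ as in (7). By (4), the weighted gain is at least $(ct-Ct^2)\,\mathbb E_\theta[\varrho(X)]$, which is positive for small $t$.

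If 3) fails, apply Lemma 1 to the quadratic stress of Lemma 2. An estimator as in 2) would satisfy $Tg=0$ almost everywhere for some $T\in\mathcal C$. Its gain for that weight would be zero, a contradiction. □

The next tests make the criterion explicit. The first is of the type given by Bock [18] for a single weight.

*Corollary 1:* Let $\mathcal V\subseteq\mathbb R^M$, $M\ge2$, be a periodic region.

1. If some $Q>0$ satisfies $\operatorname{tr}[QT]>2\lambda_{\max}(QT)$ for all $T\in\mathcal C$, then a Stein field exists.
2. If $\mathcal C$ contains a positive multiple of $I+(M-2)\omega\omega^T$ for every unit vector $\omega$, then no Stein field exists.
3. If $\mathcal C=\{T\}$, strict domination is possible on $\mathcal V$, and also on some $\mathcal V_\varepsilon$, exactly when $\operatorname{rank}T\ge3$.

*Proof:* For 1), the field $k(y)=Qy/(y^TQy)$ satisfies

$$\operatorname{tr}[T\,Dk(y)]\ge\frac{\operatorname{tr}[QT]-2\lambda_{\max}(QT)}{y^TQy}.$$

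For 2), homogeneity gives

$$\operatorname{tr}[(I+(M-2)\omega\omega^T)Dk(\omega)]=\operatorname{div}k(\omega)-(M-2)\,\omega^Tk(\omega).$$

The flux of $k$ through the sphere of radius $r$ is $r^{M-2}$ times its flux through the unit sphere. Differentiating at $r=1$ shows that the right side has mean zero over the unit sphere, so it cannot be everywhere positive.

For 3), choose $Q>0$ so that $QT$ is the orthogonal projection onto the range of $T$. Then use 1) and parts (A) and (C) of Theorem 1. □

## VII. Illustrative Examples

### A. The Honeycomb and the Diamond Net

Let $u_0,\dots,u_M$ be the unit vectors to the vertices of a centered regular simplex. Let $\Gamma$ be generated by the differences $u_i-u_j$. Define

$$\mathcal D_M=\bigcup_{p\in\Gamma}\ \bigcup_{i=0}^M\,[p,\ p+u_i].$$

This is a connected net whose bars meet only at their endpoints. The directions leaving a node are either all the $u_i$ or all the $-u_i$. The net $\mathcal D_2$ is the honeycomb, and $\mathcal D_3$ is the diamond net.

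The stresses on $\mathcal D_M$ are found from (1), with $\zeta$ denoting a smooth bump function.

- At a node $p$, test with $(y-p)\,\zeta((y-p)/r)$, where $\zeta(0)=1$, and let $r\to0$. This shows that there is no atom.
- Inside a bar through $p$ with direction $u$, test with $\zeta(y)\,nn^T(y-p)$ for $n\perp u$. This shows that $W=uu^T$.
- Testing with $\zeta(y)u$ then shows that the tension is constant along the bar.
- Testing near a node shows that the forces there add up to zero.

The only linear relation among the $u_i$ is $\sum_iu_i=0$, so all tensions are equal. Since $\sum_iu_iu_i^T$ is a multiple of $I$, it follows that $\mathcal C(\mathcal D_M)=\{I/M\}$.

By Corollary 1, *strict matrix domination on $\mathcal D_M$ is possible if and only if $M\ge3$.* For $M\ge3$, the estimator (9) improves every nonzero linear function of $\theta$ at every point of a neighborhood of the net. By Section II-B, no estimator has a uniformly positive gain matrix there.

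### B. Disjoint Pieces That Cannot Be Improved Together

Let $M=3$, and scale and rotate $\mathcal D_3$ so that its nodes have integer coordinates. For an invertible rational matrix $H$, the net $H\mathcal D_3$ has a single normalized mean stress, proportional to $HH^T$. Such products are dense in the positive definite cone.

The matrices $I+\omega\omega^T$ form a compact subset of that open cone. Hence there are finitely many invertible rational matrices $H_1,\dots,H_n$ such that all the $I+\omega\omega^T$ lie in the convex cone generated by the $H_jH_j^T$.

The nets $H_j\mathcal D_3$ share a period lattice. For almost every choice of shifts $z_j$, the nets $\mathcal N_j=H_j\mathcal D_3+z_j$ are pairwise disjoint. Indeed, the set of differences between points of two nets is a countable union of parallelograms, which has measure zero.

Let $\mathcal V=\bigcup_j\mathcal N_j$. A stress on $\mathcal V$ splits into stresses on the separate nets. So $\mathcal C(\mathcal V)$ is the convex hull of the normalized matrices $H_jH_j^T$, and all its elements are nonsingular. By Corollary 1, it has no Stein field.

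For small $\varepsilon$, the region $\mathcal V_\varepsilon$ consists of $n$ disjoint pieces, and each piece allows strict domination. Nevertheless, by Theorem 1(B), *the unbiased estimator is admissible on their union.*

No quadratic stress is supported in this $\mathcal V_\varepsilon$. Its restriction to one of the pieces would otherwise rule out strict domination there, by Lemma 1. The obstruction comes from the noise: the bias is analytic, and Lemma 5 prevents it from following a different shrinkage rule on each piece.

## VIII. Conclusion

For a Gaussian unbiased estimator with known covariance, knowledge of the parameter modulo a lattice can produce a Stein effect for the entire MSE matrix. Such knowledge acts through the mean stresses of the validation-region, which become the weights of an unrestricted estimation problem. This decides strict domination with a margin for every periodic region in dimensions two and three. In higher dimensions, it decides it whenever the mean stresses are nonsingular.

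Three cases are not settled here. In dimension four or more, Theorem 1 is silent when there is no Stein field and the smallest rank in $\mathcal C$ lies between three and $M-1$. The admissibility statement in part (B) requires a positive margin and is not asserted for $\mathcal V$ itself. Nonperiodic regions are not characterized.

## References

[1] F. Gama, D. Casaglia, and B. Cernuschi-Frías, "Analysis and comparison of biased affine estimators," *IEEE Trans. Signal Process.*, vol. 63, 2015, doi: 10.1109/TSP.2014.2385663.

[2] A. Benavoli, L. Chisci, and A. Farina, "Estimation of constrained parameters with guaranteed MSE improvement," *IEEE Trans. Signal Process.*, vol. 55, no. 4, pp. 1264–1274, 2007.

[3] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," in *Proc. 3rd Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956, pp. 197–206.

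[4] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1961, pp. 361–379.

[5] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér-Rao inequality," in *Proc. 2nd Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 13–22.

[6] G. De Luca and J. R. Magnus, "Weak versus strong dominance of shrinkage estimators," Tinbergen Institute Discussion Paper TI 2021-007/III, 2021.

[7] C. Rueda and B. Salvador, "Reduction of risk using restricted estimators," *Commun. Statist. Theory Methods*, vol. 24, 1995.

[8] N. Shinozaki and Y.-T. Chang, "A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means," *Statist. Decisions*, vol. 17, 1999.

[9] J. Freyberger and J. Kappenberg, "Minimax choice of projection geometry under linear inequality constraints," arXiv:2609.32725, 2026.

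[10] T. Matsuda and W. E. Strawderman, "Estimation under matrix quadratic loss and matrix superharmonicity," arXiv:2005.12479, 2020.

[11] L. D. Brown, "Estimation with incompletely specified loss functions (the case of several location parameters)," *J. Amer. Statist. Assoc.*, vol. 70, pp. 417–427, 1975.

[12] N. Shinozaki, "Estimation of a multivariate normal mean with a class of quadratic loss functions," *J. Amer. Statist. Assoc.*, vol. 75, pp. 973–976, 1980.

[13] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[14] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, vol. 265, pp. 419–446, 1981.

[15] D. Serre, "Divergence-free positive symmetric tensors and fluid dynamics," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 35, pp. 1209–1234, 2018.

[16] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*. Amsterdam, The Netherlands: North-Holland, 1978.

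[17] S. N. Armstrong, B. Sirakov, and C. K. Smart, "Fundamental solutions of homogeneous fully nonlinear elliptic equations," *Commun. Pure Appl. Math.*, vol. 64, pp. 737–777, 2011.

[18] M. E. Bock, "Minimax estimators of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 3, pp. 209–218, 1975.
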